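# A SHORT PROOF THAT LOG SOS-CONCAVE MAXIMUM LIKELIHOOD RECOVERS THE LOG-CONCAVE ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a data set in $\mathbb{R}^p$ whose convex hull has nonempty interior, and a convex set $K$ containing the data. Hu, Cytrynbaum and Choe maximize the likelihood over densities on $K$ proportional to $\exp(-q)$, with $q$ an sos-convex polynomial. Their main theorem states that, as the degree grows, the optimal value tends to that of the log-concave maximum likelihood estimator, and that densities of this form approximate that estimator in distribution. We give an elementary proof in every dimension, without their denseness assumption. It builds a maximum of affine functions one piece at a time, using only polynomials in one variable to certify sos-convexity. We also show that, for fixed data, the maximizers themselves converge in total variation.

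## 1. Introduction and Motivation

Given observations $x_1,\dots,x_n\in\mathbb{R}^p$, the log-concave maximum likelihood estimator is

$$f_n=\operatorname*{argmax}_{f\text{ a log-concave density}}\ \ell(f),\qquad \ell(f)=\sum_{i=1}^n\log f(x_i).\tag{1.1}$$

Cule, Samworth and Stewart (2008) show that, when the convex hull $C_n$ of the data has nonempty interior, $\log f_n$ is piecewise affine on $C_n$ and equals $-\infty$ elsewhere. Hu, Cytrynbaum and Choe (n.d.) propose a smooth substitute, in which $-\log f$ must be an sos-convex polynomial. This constraint can be imposed by semidefinite programming. Their Theorem 5.1 says that nothing is lost as the degree tends to infinity.

Their argument assumes that sos-convex polynomials are dense in the continuous convex functions on a compact convex set. They treat this assumption only for $p=1$, by mollification and double integration. The resulting polynomials are shown to be convex on an interval, whereas sos-convexity requires convexity on the whole line. They then extend $\log f_n$ beyond $C_n$ and estimate integrals over three regions separately.

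The denseness statement itself is not new. Gammer (2026) records it as known, referring to Lasserre and Netzer (2007), and proves an extension to rank-one convexity. His argument, specialized to convex functions, is the simplest earlier proof we know. It mollifies, approximates in $C^2$, approximates a matrix square root of the Hessian, and splits the error into rank-one terms. It then applies to each term the Lasserre–Netzer perturbation theorem, which rests on semidefinite duality and the moment problem. Finally it dominates the perturbation by the Hessian of a radial polynomial.

Our proof uses none of these steps. It starts from the identity

$$\max(h,a)=a+(h-a)_+,\qquad t_+=\max(t,0),\tag{1.2}$$

with $a$ affine. By (1.2), the only nonlinear function we have to approximate is $t_+$, a function of one variable. The chain rule shows that suitable approximants preserve sos-convexity, provided their argument is also a sum of squares. The only fact about sums of squares that this requires is that a nonnegative polynomial in one variable is one. A single application of dominated convergence then gives the statistical theorem.

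Several ingredients are borrowed. Hanin (2017) and Chen, Shi and Zhang (2019) use nested maxima as in (1.2) to represent convex functions by neural networks. Integrating a nonnegative polynomial twice is a standard device in shape-preserving approximation (Cao and Gonska 1994). It appears in Hu, Cytrynbaum and Choe, and Bondarenko, Prymak and Shevchuk (2026, Lemma 3.2) use such an integral, composed with $\|x\|^2$, to obtain global convexity. Our contribution is to observe that these devices can be iterated while retaining a sum-of-squares certificate.

## 2. Convexity and SOS-Convexity

A real polynomial is *sos* if it is a sum of squares of real polynomials. Sums and products of sos polynomials are sos, and substituting polynomials for the variables preserves the property. A polynomial in one variable that is nonnegative on $\mathbb{R}$ is sos: its real roots have even multiplicity, so it equals $|w(t)|^2$ for a complex polynomial $w$.

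**Definition 2.1** (Helton and Nie 2010)**.** *A polynomial $q$ on $\mathbb{R}^p$ with Hessian $H_q$ is sos-convex if $y^TH_q(x)y$ is sos in the variables $(x,y)$.*

Sos-convex polynomials are convex on $\mathbb{R}^p$. The class is closed under addition and translation, and contains all affine functions and their squares. The next lemma is an sos version of the usual rule for composing convex functions, and it contains all the algebra we need.

**Lemma 2.2** (Composition)**.** *Let $\varphi$ be a convex polynomial on $\mathbb{R}$ with $\varphi(0)=\varphi'(0)=0$. If $q$ is both sos and sos-convex, then so is $\varphi(q)$.*

*Proof.* The polynomials $\varphi$, $\varphi''$ and $\sigma(t)=\varphi'(t)/t$ are nonnegative on $\mathbb{R}$, hence sos. So $\varphi(q)$ is sos. By the chain rule,

$$y^TH_{\varphi(q)}\,y=\varphi''(q)\,(y^T\nabla q)^2+\sigma(q)\cdot q\cdot y^TH_q\,y,$$

and every factor on the right is sos. □

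We also use a textbook fact from convex analysis.

**Fact 2.3** (Rockafellar 1970, Theorem 12.1)**.** *A lower semicontinuous convex function $s:\mathbb{R}^p\to(-\infty,\infty]$, not identically $\infty$, is the pointwise supremum of a sequence of affine functions.*

The cited theorem uses all affine minorants $a$ of $s$. A sequence suffices because the open sets $\{(x,t):t<a(x)\}$ cover $\{(x,t):t<s(x)\}$ and admit a countable subcover.

## 3. The Log SOS-Concave Likelihood Problem

From now on the data are fixed, and $C_n$ is assumed to have nonempty interior. For a sample of size $n\ge p+1$ from a density, this holds almost surely.

Under this assumption, (1.1) has an upper semicontinuous solution $f_n$, which vanishes outside $C_n$ and has $\ell(f_n)$ finite. See Cule et al. (2008, Theorem 2 and Section 3), or Dümbgen, Samworth and Schuhmacher (2011, Theorem 2.2) for arbitrary such data. We need no further information about $f_n$.

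Let $K\supseteq C_n$ be convex. It may be compact, as in Section 5 of Hu, Cytrynbaum and Choe, or unbounded, such as $\mathbb{R}^p$. For a polynomial $q$, set

$$Z(q)=\int_Ke^{-q},\qquad f_q=\frac{e^{-q}\,\mathbf{1}_K}{Z(q)}\quad\text{when }Z(q)<\infty.$$

For $d\ge1$, define the model and its optimal log-likelihood by

$$\mathcal{F}_d=\{f_q:\ q\text{ sos-convex},\ \deg q\le2d,\ Z(q)<\infty\},\qquad \ell_d^*=\sup_{f\in\mathcal{F}_d}\ell(f).\tag{3.1}$$

The program of Hu, Cytrynbaum and Choe minimizes $g_d(\boldsymbol\theta)=-\ell(f_q)/n$ over the coefficient vector $\boldsymbol\theta$ of $q$, so $\ell_d^*=-n\,g_d(\boldsymbol\theta^*)$. Their display (5.1) omits the factor $-n$, and we restore it. The supremum in (3.1) is attained (Remark 4.4), although the proof below does not need this.

## 4. Statistical Properties of the Estimator

**Theorem 4.1.** *Let $p\ge1$, let $x_1,\dots,x_n\in\mathbb{R}^p$ have a convex hull $C_n$ with nonempty interior, and let $K\supseteq C_n$ be convex.*

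*(i) The optimal values converge:*

$$\ell_d^*\longrightarrow\sum_{i=1}^n\log f_n(x_i)\qquad(d\to\infty).$$

*(ii) There are sos-convex polynomials $q_m$ such that $f_{q_m}\to f_n$ pointwise and in $L^1(\mathbb{R}^p)$, and hence in distribution.*

*(iii) If $\beta_d\in\mathcal{F}_d$ and $\ell_d^*-\ell(\beta_d)\to0$, then $\beta_d\to f_n$ in $L^1(\mathbb{R}^p)$. In particular, this holds for exact maximizers.*

Parts (i) and (ii) give Theorem 5.1 of Hu, Cytrynbaum and Choe, with no denseness assumption. Part (iii) answers the question left open at the end of their Section 5.

### 4.1. Denseness of sos-convex polynomials

**Proposition 4.2.** *Every continuous convex function on a nonempty compact convex set $B\subset\mathbb{R}^p$ is a uniform limit on $B$ of sos-convex polynomials.*

*Proof.* Let $\mathcal{A}$ be the closure, in the uniform norm on $B$, of the set

$$\{\,q-c:\ q\text{ is sos and sos-convex},\ c\ge0\text{ is a constant}\,\}.$$

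These polynomials are sos-convex, and $\mathcal{A}$ is closed under addition. We show that $\mathcal{A}$ contains every continuous convex function on $B$.

**Affine functions.** If $a$ is affine and $\varepsilon>0$, then

$$a+\varepsilon a^2=\varepsilon\Big(a+\frac1{2\varepsilon}\Big)^2-\frac1{4\varepsilon}\in\mathcal{A}.$$

Letting $\varepsilon\to0$ gives $a\in\mathcal{A}$.

**Positive parts.** We claim that $h\in\mathcal{A}$ implies $h_+\in\mathcal{A}$. Since $h\mapsto h_+$ is continuous in the uniform norm, we may take $h=q-c$ as above. Choose $T>0$ with $q(B)\subseteq[0,T]$.

Given $\varepsilon>0$, let $\rho$ be a continuous function that vanishes outside $[c,c+\varepsilon]$ and has $\int\rho^2=1$. For $t\ge0$,

$$\int_0^t(t-u)\rho(u)^2\,du=\int_c^{c+\varepsilon}(t-u)_+\,\rho(u)^2\,du$$

is an average of numbers within $\varepsilon$ of $(t-c)_+$. By the Weierstrass theorem, there is a polynomial $r$ with $|r^2-\rho^2|\le\varepsilon/T^2$ on $[0,T]$. The polynomial

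$$\varphi(t)=\int_0^t(t-u)\,r(u)^2\,du$$

is then within $2\varepsilon$ of $(t-c)_+$ on $[0,T]$, so $|\varphi(q)-h_+|\le2\varepsilon$ on $B$. Since $\varphi''=r^2$ and $\varphi(0)=\varphi'(0)=0$, Lemma 2.2 gives $\varphi(q)\in\mathcal{A}$. Letting $\varepsilon\to0$ proves the claim.

**Maxima.** If $h\in\mathcal{A}$ and $a$ is affine, the two previous steps give $\max(h,a)=a+(h-a)_+\in\mathcal{A}$. By induction, $\mathcal{A}$ contains every maximum of finitely many affine functions. A continuous convex function on $B$, extended by $\infty$ outside $B$, is an increasing limit of such maxima by Fact 2.3. The convergence is uniform on $B$ by Dini's theorem. □

### 4.2. Convergence of densities

**Proposition 4.3.** *Let $s:\mathbb{R}^p\to(-\infty,\infty]$ be lower semicontinuous, convex and not identically $\infty$. Suppose that $s(x)\ge\|x\|-b$ for all $x$, where $b$ is a constant. Then there are sos-convex polynomials $q_m$ such that $e^{-q_m}\to e^{-s}$ pointwise and in $L^1(\mathbb{R}^p)$.*

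*Proof.* After a translation and a change of $b$, we may assume that $s(0)<\infty$. Write $s=\sup_ja_j$ as in Fact 2.3. The continuous convex functions

$$s_m(x)=\max\{\|x\|-b,\ a_1(x),\dots,a_m(x)\}$$

increase to $s$. By Proposition 4.2, choose an sos-convex $q_m$ with $|q_m-s_m|\le1/m$ on the ball $\|x\|\le m$. Then $q_m\to s$ at every point.

It remains to dominate $e^{-q_m}$. Put $R=s(0)+b+3\ge3$ and let $m\ge R$. On the ball $\|x\|\le R$ we have $q_m\ge-b-1$, and on its boundary

$$q_m\ge R-b-1=s(0)+2\ge q_m(0)+1.$$

Convexity along rays from the origin gives $q_m(x)\ge q_m(0)+\|x\|/R$ for $\|x\|\ge R$. Hence

$$q_m(x)\ge\|x\|/R-b-2\qquad\text{for all }x\in\mathbb{R}^p,$$

and dominated convergence finishes the proof. □

### 4.3. Proof of Theorem 4.1

**Approximation of $f_n$.** Being upper semicontinuous with compact support, $f_n$ is bounded. So $s=-\log f_n$ satisfies the hypotheses of Proposition 4.3. Take the polynomials $q_m$ provided there. Since $f_n$ vanishes outside $K$, we have $e^{-q_m}\mathbf{1}_K\to f_n$ pointwise and in $L^1$. In particular $Z(q_m)\to1$, and dividing by $Z(q_m)$ proves (ii).

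**Optimal values.** Every member of $\mathcal{F}_d$ is a log-concave density. Thus, whenever $2d\ge\deg q_m$,

$$\ell(f_{q_m})\le\ell_d^*\le\ell(f_n).$$

Pointwise convergence at $x_1,\dots,x_n$ gives $\ell(f_{q_m})\to\ell(f_n)$. Letting first $d\to\infty$ and then $m\to\infty$ proves (i).

**The estimators.** We use a quantitative form of the geometric-mean argument by which Cule et al. (2008) prove uniqueness. Let $\beta\in\mathcal{F}_d$, and put

$$\Delta=\ell(f_n)-\ell(\beta),\qquad A=\int\sqrt{\beta f_n}\in(0,1].$$

The function $\sqrt{\beta f_n}/A$ is a log-concave density with log-likelihood $\ell(f_n)-\Delta/2-n\log A$. This cannot exceed $\ell(f_n)$, so $A^2\ge e^{-\Delta/n}\ge1-\Delta/n$. By the Cauchy–Schwarz inequality,

$$\|\beta-f_n\|_1^2\le\int\big(\sqrt\beta-\sqrt{f_n}\big)^2\int\big(\sqrt\beta+\sqrt{f_n}\big)^2=4(1-A^2)\le\frac{4\Delta}{n}.$$

For $\beta=\beta_d$, part (i) gives $\Delta\to0$. This proves (iii). □

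**Remark 4.4** (Existence of maximizers)**.** Hu, Cytrynbaum and Choe take the existence of $\boldsymbol\theta^*$ for granted, so we verify it for completeness. Fix $d\ge1$. Adding a constant to $q$ does not change $f_q$, so we may impose $\sum_iq(x_i)=0$. The problem is then to minimize $Z(q)$, whose infimum is finite because $\|x\|^2$ is sos-convex. Let $(q_k)$ be a minimizing sequence.

Suppose its coefficients are unbounded. Dividing by their norms and passing to a subsequence, we obtain a nonzero convex polynomial limit $u$ with $\sum_iu(x_i)=0$. If $u\ge0$ on $C_n$, then every $u(x_i)$ is zero, and convexity forces $u=0$ on $C_n$. This is impossible because $C_n$ has nonempty interior. Hence $u<0$ on a subset of $C_n$ of positive measure. There $q_k\to-\infty$, so $Z(q_k)\to\infty$ by Fatou's lemma, a contradiction.

A subsequence of $(q_k)$ therefore converges. Its limit is sos-convex, because the sos polynomials of bounded degree in a fixed number of variables form a closed cone (see Laurent 2009). By Fatou's lemma, the limit minimizes $Z$.

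## 5. Conclusion

For fixed data with a full-dimensional convex hull, the log sos-concave estimator converges to the log-concave estimator as the degree grows, both in likelihood and in total variation. The proof rests on the identity (1.2), one chain-rule computation, and dominated convergence. It is qualitative: each application of (1.2) multiplies the degree, and we make no claim about the degree needed for a given accuracy.
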